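# Wilsonian Renormalization of Finite-Width Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Howard, Jefferson, Maiti and Ringel argued that integrating out the unlearnable modes of an infinitely wide network renormalizes the ridge parameter, and computed the first correction due to non-Gaussian features. We prove a non-perturbative form of this flow for Bayesian networks of finite width $N$, with $d$ weights per neuron and $n$ training points. Under a spectral gap condition, the unlearnable modes evolve the likelihood by the heat equation for a time $c(x)$, their prior variance at the input $x$. This holds for arbitrary targets whenever $Nd\gg n\log n$. That range includes feature learning and widths far below $n$, and it is optimal up to the logarithm. For the square loss, under a moment condition satisfied by polynomial neurons, the ridge becomes $\sigma^2+c(x)$ and a single convex problem determines the posterior. As an application we locate exactly the sample size at which a network starts to learn a single-index target.

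## I. Introduction

A large network has many more output modes than a dataset can determine. The renormalization group (RG) suggests removing the undetermined modes and recording their effect on the rest. Howard, Jefferson, Maiti and Ringel [1] did this for Gaussian process (GP) regression, which describes networks of infinite width. Their replica calculation shows that removing Gaussian features of total variance $c$ sends the ridge $\sigma^2$ to $\sigma^2+c$. At first order in the fourth cumulant of the features, the ridge also becomes input dependent. They leave higher orders, fluctuations over datasets, and finite width as open problems.

Much is known at infinite width. A scalar effective ridge appears in the replica theory of [2] and is proved under concentration assumptions in [3, 4]. Input-dependent ridges occur in the approximations of [5, 6].

At finite width the prior on functions is not Gaussian, and the network can learn modes that its kernel regards as unlearnable. An RG treatment of weak non-Gaussian interactions is given in [7], and a saddle-point theory based on the cumulants of the prior in [8]. Rubin, Davidovich and Ringel [9] estimate the onset of feature learning from large deviations of the prior, and conjecture that their estimate should involve an effective ridge. Rigorous limits of the posterior [10–12] mostly keep the dataset fixed.

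The closest theorem for growing datasets is that of Camilli, Tieplova, Bergamin and Barbier [13], who proved a conjecture of [14]. For Gaussian inputs, odd activations and a teacher drawn from the prior, they show that the nonlinearity of a deep network acts as Gaussian noise. With one hidden layer their bound requires $n\ll\min(d,N)^{3/2}$.

Here we prove the RG flow for one hidden layer with a fixed readout and an arbitrary target, for $n\log n\ll Nd$. When $N\asymp d$ this reaches $n\ll d^2/\log d$. Compared with [1], the width is finite and no expansion in the non-Gaussianity of the features is made. The conclusion also describes the posterior on a typical dataset, and not only the averaged predictor. Finite width changes the prior term of the effective action but leaves the flow of the loss unchanged.

Section II states the results. Section III integrates out the unlearnable modes for bounded losses. Section IV treats the square loss, shows that the flow fails when $Nd$ is a small multiple of $n$, and solves an example.

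The proof uses Talagrand's transport inequality [15] and Maurey's sampling argument [16]. The splitting of a function into a structured and an incoherent part follows the spirit of weak regularity [17], and the partition into few cells follows that of nonlinear large deviations [18].

## II. Equivalent kernel action at finite width

The data $(x_i,y_i)$, $i\le n$, are independent copies of a pair $(x,y)$, and $\mu$ is the law of $x$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. The network is

$$
f_W(x)=\frac1{\sqrt N}\sum_{j=1}^N a_j\,\psi_{w_j}(x),
$$

where $\psi_w(x)$ is jointly measurable, $N$ is even, half of the $a_j$ equal $+1$, and the others equal $-1$. The prior $\pi$ on $W=(w_1,\dots,w_N)\in\mathbb R^{Nd}$ is standard Gaussian.

Under $\pi$ the output is centered, with covariance $K(x,x')=\mathrm{Cov}_w(\psi_w(x),\psi_w(x'))$. The tangent kernel is the operator $\Theta=\mathbb E_w\,D\psi_w(D\psi_w)^*$ on $L^2(\mu)$. The Gaussian Poincaré inequality gives $K\preceq\Theta$.

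As in [1], we retain orthonormal eigenfunctions $\phi_1,\dots,\phi_\kappa$ of $K$, with eigenvalues $\lambda_k$, and call them the lesser modes. Let $\mathcal H_<$ be their span, $\Pi_<$ the projection onto it, and $\Pi_>=1-\Pi_<$. The greater field $f^>_W=\Pi_>f_W$ has prior variance

$$
c(x)=K(x,x)-\sum_{k\le\kappa}\lambda_k\phi_k(x)^2 .
$$

We let $n\to\infty$. The data law, the neuron, $d$, $N$ and $\kappa$ may all depend on $n$. For a fixed constant $L$ we assume the following.

**(A1) Smooth neurons.** The map $w\mapsto\psi_w$ is $C^3$ into $L^4(\mu)$. Its $k$th derivative has operator norm at most $Ld^{-k/2}$ for $k=1,2,3$. Also $K(x,x)\le L$.

**(A2) Separation of scales.** We have $\|g\|_4\le L\|g\|$ on $\mathcal H_<$ and $\kappa\log n=o(n)$. The greater modes are unlearnable for the kernels, in the sense that $n\lambda_>\to0$, where $\lambda_>=\|\Pi_>\Theta\Pi_>\|_{\rm op}$.

**(A3) Overparametrization.** We have $N\to\infty$ and $n\log n=o(Nd)$.

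For example, suppose that $|x|\le1$ and $\|u\cdot x\|_p\le C_p|u|/\sqrt d$ for all $u$ and $p$. Then (A1) holds for $\psi_w(x)=\psi(w\cdot x)$ whenever $\psi$ has three bounded continuous derivatives. It also holds for *polynomial neurons*

$$
\psi_w(x)=\psi\Big(\frac{w\cdot x}{\sqrt{1+|w|^2/d}}\Big),\qquad \psi\text{ a fixed polynomial}.
$$

For either type of neuron, let $\mu$ be uniform on the unit sphere and let $\mathcal H_<$ consist of the polynomials of degree at most $q$. These are hypercontractive [19]. The operator $\Theta$ commutes with rotations and has trace at most $L^2$, so $\lambda_>=O(d^{-q-1})$. Hence (A2) holds for $d^q\log d\ll n\ll d^{q+1}$. The same applies to an equal mixture of two concentric spheres, with a separate polynomial on each, and there $c(x)$ generally depends on $|x|$. On the sphere the greater features are deterministic functions of the linear ones.

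Given a loss $V(y,z)\ge0$, put

$$
Z(A)=\int_A e^{-\sum_iV(y_i,f_W(x_i))}\,\pi(dW),\qquad Z=Z(\mathbb R^{Nd}).
$$

The posterior gives $A$ the mass $Z(A)/Z$. The renormalized loss $V_c$ is defined by

$$
e^{-V_c(y,z)}=\mathbb E\,e^{-V(y,z+\sqrt c\,G)},\qquad G\sim\mathcal N(0,1).
$$

It solves the Polchinski equation $\partial_cV_c=\frac12\big(\partial_z^2V_c-(\partial_zV_c)^2\big)$. For the square loss $V=(y-z)^2/2\sigma^2$,

$$
V_c(y,z)=\frac{(y-z)^2}{2(\sigma^2+c)}+\frac12\log\Big(1+\frac c{\sigma^2}\Big).\tag{1}
$$

Write $\mathrm{KL}(\rho)$ for relative entropy with respect to the prior. The effective action is

$$
S(g)=\frac{I(g)}n+\mathcal L(g),\qquad
I(g)=\inf\{\mathrm{KL}(\rho):\mathbb E_\rho f_W=g\},\qquad
\mathcal L(g)=\mathbb E\,V_{c(x)}(y,g(x)).
$$

The function $I$ is convex and $I(0)=0$. Sublevel sets of $\mathrm{KL}$ are weakly compact with bounded second moments, and $W\mapsto f_W$ is Lipschitz. Hence the infimum is attained when it is finite, and $I$ has compact sublevel sets. By the Gibbs variational principle, $I$ is the Legendre transform of the single-neuron expression

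$$
\Lambda(u)=\frac N2\sum_\pm\log\mathbb E_w\exp\big(\pm\langle u,\psi_w\rangle/\sqrt N\big).
$$

**Theorem 1 (flow of the ridge).** *Assume (A1)–(A3) and $\mathbb Ey^4\le L$, and take the square loss with fixed $\sigma>0$. Suppose that at least one of the following holds:*

*(i) $\|g\|_4\le L\|g\|$ on the linear span of the neurons;*

*(ii) $n\le Ld\sqrt N$.*

*Let $g_*$ be the unique minimizer of $S$. Then, in probability over the dataset,*

$$
-\frac1n\log Z-S(g_*)\to0,\qquad
\mathcal W_2\big(\text{posterior law of }f_W,\ \text{prior law of }g_*+f^>_W\big)\to0,
$$

*where $\mathcal W_2$ is the quadratic Wasserstein distance on $L^2(\mu)$.*

In particular, the posterior mean approaches $g_*$ and the posterior standard deviation approaches $\sqrt c$, both in $L^2(\mu)$. Condition (i) holds for polynomial neurons in the spherical examples above, at every width.

**Theorem 2 (flow of a general loss).** *Assume (A1)–(A3). Let $V$ be bounded and Lipschitz in $z$, uniformly in $y$ and $n$. Then $-\frac1n\log Z-\min S\to0$ in probability.*

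For the square loss, write $\bar y(x)=\mathbb E[y\mid x]$. The minimizer solves

$$
g_*=\nabla\Lambda\Big(\frac{n(\bar y-g_*)}{\sigma^2+c}\Big).\tag{2}
$$

This is a mean-field equation of the kind found in [8, 20], taken over the population and with the renormalized ridge.

To recover the GP, let $N\to\infty$ with everything else fixed. The posterior mean tends to the GP predictor by the central limit theorem. Also $\Lambda(u)\to\frac12\langle u,Ku\rangle$ uniformly on bounded sets. The dual of $\min S$ is strongly concave in $u$, so $g_*$ tends to the solution of

$$
g=nK\Big[\frac{\bar y-g}{\sigma^2+c}\Big].\tag{3}
$$

Theorem 1(ii), applied along sufficiently large widths, thus shows that (3) gives the GP predictor asymptotically. For constant $c$ it reads $g_k=\lambda_k\bar y_k/(\lambda_k+(\sigma^2+c)/n)$, which is the prediction of [1].

In general, the spatial weight sought in [1] is $1/(\sigma^2+c(x))$. Its first-order variation under the removal of a first mode $\phi_q$ is $-\lambda_q\phi_q(x)^2/\sigma^4$. Replacing $\phi_q^2$ by its conditional mean given the lesser features gives the Edgeworth correction of [1].

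## III. Renormalizing bounded losses

Constants $C$ depend only on $L$ and the loss. Constants $C_H$ may also depend on a fixed number $H\ge1$. We use two standard properties of $\pi$.

- *Transport* [15]. Any $W\sim\rho$ can be coupled with $W^0\sim\pi$ so that $\mathbb E|W-W^0|^2\le2\,\mathrm{KL}(\rho)$.
- *Concentration.* If $\pi(T)\ge1/2$, then $\pi\{\mathrm{dist}(W,T)>t\}\le e^{-t^2/2}$.

Put

$$
\delta=n\lambda_>+\frac{(\kappa+1)\log n}n+\frac{n\log(nN)}{Nd},\qquad b=\log\frac1\delta,\qquad v=\frac{bn}{d\sqrt N}.
$$

Assumptions (A2) and (A3) give $\delta\to0$; for the last term, consider $N\le n^3$ and $N>n^3$ separately. Thus $b\to\infty$, $b\le\log n$, and $b^p\delta\to0$ for every $p$. Throughout, $n$ is sufficiently large.

### A. The coarse-grained field

Feature learning can move the output far from $\mathcal H_<$, so the retained field must contain more than the lesser modes. We add the second derivatives of a neuron.

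Call $d\,D^2\psi_w[u,u]$ an *atom* if $|u|\le1$ and $|w|\le\sqrt{bNd}+\sqrt{bn}$. By (A1), atoms have norm at most $L$ and are $C$-Lipschitz in $(w/\sqrt d,u)$. The atoms and their negatives therefore have a symmetric $n^{-2}$-net $\mathcal A$ in $L^2(\mu)$ with $\log|\mathcal A|\le Cd\log(nN)$. Set

$$
\mathcal K=v\,\mathrm{conv}\,\mathcal A,\qquad \mathcal C=\mathcal H_<+\mathcal K .
$$

Although $v$ may be large, $\mathcal K$ has little entropy. Sampling $m$ atoms according to the convex weights approximates any of its points within $Lv/\sqrt m$ [16]. Take $m=\lceil(2Lvb)^2\rceil$, or use the single point $0$ if $2Lvb\le1$. Combining this with a net of a ball in $\mathcal H_<$, we see that $\{g\in\mathcal H_<:\|g\|\le n\}+\mathcal K$ has a $1/b$-net $\mathcal G\subset\mathcal C$ with

$$
\log|\mathcal G|\le C\kappa\log n+Cv^2b^2d\log(nN)\le Cb^4\delta n .\tag{4}
$$

Call $\zeta$ *$\eta$-incoherent* if $\zeta\perp\mathcal H_<$ and $|\langle\zeta,k\rangle|\le\eta^2$ for all $k\in\mathcal K$. A splitting into an element of $\mathcal C$ and an incoherent function is almost unique. Indeed, suppose $h+\zeta+e=h'+\zeta'+e'$, where $h,h'\in\mathcal C$, both $\zeta$ and $\zeta'$ are $\eta$-incoherent, and $\|e\|,\|e'\|\le\eta$. Pairing with $h-h'$ gives $\|h-h'\|^2\le4\eta^2+2\eta\|h-h'\|$, so

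$$
\|h-h'\|\le4\eta.\tag{5}
$$

Let $J_W:\mathbb R^{Nd}\to L^2(\mu)$ be the derivative of $W\mapsto f_W$. Let $T$ be the compact set of weights $W'$ such that

$$
|W'|^2\le bNd,\qquad \|f_{W'}\|\le b^{1/4},\qquad n\|\Pi_>J_{W'}\|_{\rm op}^2\le b^{-3},\qquad f^>_{W'}\text{ is }b^{-1}\text{-incoherent}.
$$

Appendix A shows that $\pi(T)\ge1-C/b$.

Suppose $W'\in T$ and $W=W'+\Delta$ with $|\Delta|^2\le bn$. Taylor's formula gives

$$
f_W=f_{W'}+J_{W'}\Delta+\sum_j\frac{a_j}{\sqrt N}\int_0^1(1-s)\,D^2\psi_{w'_j+s\Delta_j}[\Delta_j,\Delta_j]\,ds.\tag{6}
$$

The last term is a mixture of signed atoms of total weight at most $v$. It is therefore within $v/n^2\le1/b$ of $\mathcal K$. Also $\|\Pi_>J_{W'}\Delta\|\le1/b$. The lesser part of the first two terms has norm at most $b^{1/4}+L\sqrt{bn}\le n$. Hence

$$
\|f_W-g-f^>_{W'}\|\le3/b\qquad\text{for some }g\in\mathcal G.\tag{7}
$$

Let $\Omega=\{W:\mathrm{dist}(W,T)^2\le bn\}$, so that $\pi(\Omega^c)\le e^{-bn/2}$. Order $\mathcal G$, and label each $W\in\Omega$ by the first $g$ that satisfies (7) for some $W'\in T$. This partitions $\Omega$ into Borel cells $A_g$, which do not depend on the dataset. The label $g$ is the coarse-grained field.

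**Lemma 1.** *Let $\rho$ be carried by $A_g$, with $\mathrm{KL}(\rho)\le Hn$. There is a coupling of $W\sim\rho$ and $W^0\sim\pi$ such that*

$$
\mathbb E\|f_W-g-f^>_{W^0}\|^2\le C_H\,b^{-1/2}.\tag{8}
$$

*Moreover, with $\mathcal W_1$ the Wasserstein distance on the line,*

$$
\int\mathcal W_1\big(\mathrm{law}_\rho f_W(x),\ \mathcal N(g(x),c(x))\big)\,d\mu(x)\le C_H\big(b^{-1/4}+N^{-1/6}\big).\tag{9}
$$

*Proof.* Use the transport coupling. With probability at least $1-C_H/b$ we have $W^0\in T$ and $|W-W^0|^2\le bn$. On this event (7) holds with $W^0$ and some $g'\in\mathcal G$. It also holds with $g$ and some $W'\in T$, because $W\in A_g$. By (5), $\|g-g'\|\le12/b$, so the norm in (8) is at most $15/b$.

On the complementary event, use $\|f_W-g\|\le b^{1/4}+3/b$, which holds throughout $A_g$. Use also $\mathbb E\|f_{W^0}\|^4\le C$ from Appendix A. By Cauchy–Schwarz this event contributes at most $C_Hb^{-1/2}$, which proves (8).

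Since $\sum_ja_j=0$, we have $f^>_{W^0}=N^{-1/2}\sum_ja_j\zeta_{w^0_j}$ with $\zeta_w=\Pi_>(\psi_w-\mathbb E\psi_w)$. Assumptions (A1) and (A2) give $\mathbb E\|\zeta_w\|_4^4\le C$.

Consider a sum of independent centered variables with total variance $c$, whose third absolute moments add up to $m_3$. Its $\mathcal W_1$ distance from $\mathcal N(0,c)$ is at most $Cm_3/c$ [21, Ch. 4], and trivially at most $2\sqrt c$. It is therefore at most $Cm_3^{1/3}$. Here $m_3=N^{-1/2}\mathbb E|\zeta_w(x)|^3$. Integrating over $x$ and using (8) gives (9). ∎

### B. Integrating out the greater modes

Call a cell *heavy* if $\pi(A_g)\ge e^{-Hn}$. The next lemma is the Wilsonian step: it performs the integral over all weights compatible with a given coarse-grained field.

**Lemma 2.** *Let $V$ be as in Theorem 2. With probability tending to one, uniformly over heavy cells,*

$$
\log Z(A_g)=\log\pi(A_g)-n\mathcal L(g)+o(n).
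$$

*Proof.* Let $\rho_k$ be the posterior after $k$ observations, conditioned on $A_g$. Then

$$
\log\frac{Z(A_g)}{\pi(A_g)}=-\sum_{k=1}^n\xi_k,\qquad
\xi_k=-\log\mathbb E_{\rho_{k-1}}e^{-V(y_k,f_W(x_k))}.\tag{10}
$$

The density of $\rho_{k-1}$ with respect to $\pi$ is at most $e^{(H+\sup V)n}$, so Lemma 1 applies to it. The pair $(x_k,y_k)$ is independent of $\rho_{k-1}$, and $e^{-V}$ is Lipschitz and bounded away from zero. Hence (9) gives

$$
\big|\mathbb E[\xi_k\mid\text{first }k-1\text{ observations}]-\mathcal L(g)\big|\le C_H\big(b^{-1/4}+N^{-1/6}\big).
$$

Since $0\le\xi_k\le\sup V$, Azuma's inequality bounds the martingale part of (10) by $n/b$, except with probability $2e^{-n/(Cb^2)}$. By (4) we can take a union bound over all cells. ∎

### C. The prior weight of a cell

**Lemma 3.**

*(a) For a heavy cell, the mean $\bar g=\mathbb E_\pi[f_W\mid A_g]$ satisfies $\|\bar g-g\|\le C_Hb^{-1/4}$ and $I(\bar g)\le-\log\pi(A_g)$.*

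*(b) If $I(g_0)\le Hn$, there is $g\in\mathcal G$ with $\|g-g_0\|\le C/b$ and $-\log\pi(A_g)\le I(g_0)+o(n)$.*

*Proof.* For (a), apply (8) to $\pi(\cdot\mid A_g)$. This measure has relative entropy $-\log\pi(A_g)$, and $f^>_{W^0}$ is centered.

For (b), choose $\rho$ attaining $I(g_0)$. Replacing $\rho$ by the product of its neuron marginals preserves the mean and does not increase the relative entropy. We may therefore assume that the neurons are independent. Apply the transport coupling to each neuron independently, so that $\mathbb E|W-W^0|^2\le2Hn$.

Split $f_W=f^+_W+f^-_W$, and define the corresponding displacements:

$$
f^\pm_W=\pm\frac1{\sqrt N}\sum_{j:\,a_j=\pm1}\big(\psi_{w_j}-\mathbb E_\pi\psi_{w}\big),\qquad
B^\pm=f^\pm_W-f^\pm_{W^0}.
$$

Then $\mathbb E(B^++B^-)=g_0$. By independence and (A1),

$$
\mathbb E\|B^\pm-\mathbb EB^\pm\|^2\le\frac{L^2}{Nd}\,\mathbb E|W-W^0|^2\le C_H\delta .
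$$

Thus the change of measure shifts the field by an almost deterministic function. It remains to suppress the prior fluctuations of the lesser modes.

Let $E_\pm$ be the event that

$$
\|B^\pm-\mathbb EB^\pm\|\le1/b,\qquad \|f^\pm_{W^0}\|\le b,\qquad \Pi_>f^\pm_{W^0}\text{ is }b^{-1}\text{-incoherent}.
$$

It depends only on the neurons of the indicated sign. By Appendix A it has probability at least $1-C_H/b$.

With positive probability, $E_+$ and $E_-$ both hold, $W^0\in T$, and $|W-W^0|^2\le bn$. For such an outcome, (7) and the identity $\mathcal C+\mathcal H_<=\mathcal C$ give

$$
\mathrm{dist}(g_0,\mathcal C)\le5/b.\tag{11}
$$

Partition the ball of radius $b$ in $\mathcal H_<$ into $m\le(Cb^2)^\kappa$ sets $Q$ of diameter at most $1/b$. Put

$$
p_\pm(Q)=\mathbb P\big(E_\pm,\ \pm\Pi_<f^\pm_{W^0}\in Q\big).
$$

The variables $\Pi_<f^+_{W^0}$ and $-\Pi_<f^-_{W^0}$ have the same law, and this law dominates both $p_+$ and $p_-$. Hence

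$$
\sum_Q\min\{p_+(Q),p_-(Q)\}\ge1-C_H/b.
$$

Let $\rho_\pm$ be the law of the weights $w_j$ of sign $\pm$, and let $\rho^Q_\pm$ be their law conditioned on the event defining $p_\pm(Q)$. Conditioning on a variable with $m+1$ values increases the average relative entropy by at most $\log(m+1)$. Thus

$$
\sum_Qp_\pm(Q)\,\mathrm{KL}(\rho^Q_\pm)\le\mathrm{KL}(\rho_\pm)+\log(m+1).
$$

Averaging with the weights $\min\{p_+,p_-\}$, we find a set $Q$ with

$$
\mathrm{KL}(\rho_+^Q\otimes\rho_-^Q)\le\frac{I(g_0)+2\log(m+1)}{1-C_H/b}=I(g_0)+o(n).
$$

Under this conditioning $\|\Pi_<f_{W^0}\|\le1/b$. Consequently $\|f_W-g_0-f^>_{W^0}\|\le3/b$, and $f^>_{W^0}$ is $(2/b)$-incoherent. By (5), (7) and (11), $W$ lies either in $\Omega^c$ or in a cell with $\|g-g_0\|\le C/b$.

A set that carries a measure $\rho'$ has prior mass at least $e^{-\mathrm{KL}(\rho')}$. So these cells and $\Omega^c$ together have prior mass at least $e^{-I(g_0)-o(n)}$. The mass of $\Omega^c$ is negligible in comparison, and there are $e^{o(n)}$ cells. One of them satisfies (b). ∎

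*Proof of Theorem 2.* Take $H=\sup V+1$, so that $\min S\le S(0)\le H-1$. The functional $\mathcal L$ is Lipschitz on $L^2(\mu)$. By Lemmas 2 and 3(a), a heavy cell contributes at most $e^{-nS(\bar g)+o(n)}$ to $Z$. The other cells and $\Omega^c$ together contribute at most $e^{-Hn+o(n)}$. With (4), this gives $Z\le e^{-n\min S+o(n)}$.

For the reverse inequality, apply Lemma 3(b) to a minimizer of $S$. The resulting cell is heavy, and Lemma 2 gives its contribution. ∎

## IV. Renormalizing the ridge

We now prove Theorem 1. The square loss is unbounded, so we must show that a small set of inputs cannot carry a finite part of it. Fix $H=2+\sup_nS(0)$ and write $S_*=S(g_*)$. Since $c\le L$ and $I$ is convex, (1) gives

$$
S(g)\ge S_*+\frac{\|g-g_*\|^2}{2(\sigma^2+L)}.\tag{12}
$$

In particular $\|g_*\|\le C$. Also $I(g_*)\le Hn$.

**Moments of attainable functions.** We claim that every $g$ with $I(g)\le Hn$ is within $o(1)$ in $L^2(\mu)$, uniformly, of a function $h$ satisfying

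$$
\|h\|_4\le C_H(1+\|h\|).\tag{13}
$$

Under (i), take $h=g$, which lies in the closed span of the neurons.

Under (ii), couple a measure attaining $I(g)$ to the prior, and average the identity (6) with $W'=W^0$. The first term has mean zero. The remainder has mean of $L^4$ norm at most $LHn/(d\sqrt N)\le L^2H$. Appendix A and Cauchy–Schwarz give $\|\mathbb E\,\Pi_>J_{W^0}\Delta\|\le C_H\sqrt\delta$. Let $h$ be $g$ minus this last term. It is the sum of the averaged remainder and an element of $\mathcal H_<$, so (13) follows from (A2).

**Lower bound on $Z$.** Let $A_g$ be the cell given by Lemma 3(b) for $g_0=g_*$. By (13) and $\|g-g_*\|\to0$, the variables $(y-g(x))^2$ are uniformly integrable as $n\to\infty$.

Jensen's inequality and (8), applied to $\pi(\cdot\mid A_g)$, give $\mathbb E[-\log Z(A_g)]\le Cn$. Let $Z_k(A_g)$ denote the partition function for the first $k$ observations, which decreases in $k$. For fixed $H'$, Markov's inequality shows that the events

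$$
F_k=\{Z_{k-1}(A_g)\ge e^{-H'n}\},\qquad k\le n,
$$

all hold with probability at least $1-C/H'$.

On $F_k$, Lemma 1 applies to the measure $\rho_{k-1}$ in (10). Condition on the first $k-1$ observations. Since $e^{-V}$ is Lipschitz, (9) shows that $e^{-\xi_k}-e^{-V_{c(x_k)}(y_k,g(x_k))}$ tends to zero in mean, uniformly. Jensen's inequality and (8) also give

$$
0\le\xi_k\le\frac3{2\sigma^2}\Big((y_k-g(x_k))^2+c(x_k)+\epsilon(x_k)\Big),\qquad \int\epsilon\,d\mu\le C_{H'}b^{-1/2},
$$

for a function $\epsilon\ge0$ that depends only on the earlier observations. Convergence in probability and uniform integrability now yield

$$
\max_k\ \mathbb E\Big[\mathbf 1_{F_k}\big|\xi_k-V_{c(x_k)}(y_k,g(x_k))\big|\Big]\to0.
$$

Sum over $k$, apply the weak law of large numbers for uniformly integrable arrays, and then let $H'\to\infty$. In probability,

$$
\log Z\ge\log\pi(A_g)-n\mathcal L(g)-o(n)\ge-nS_*-o(n).\tag{14}
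$$

**Upper bound on each cell.** The truncated loss $V^M=\min(V,M)$ is bounded and Lipschitz. Denote its renormalized functional by $\mathcal L^M$. From $e^{-V^M}\le e^{-V}+e^{-M}$ we obtain

$$
V^M_c\ge\min(V_c,M/2)-e^{-M/2}.
$$

Let $h$ satisfy (13), and put $X=V_{c(x)}(y,h(x))$. By (1), $(\mathbb EX^2)^{1/2}\le C_H(1+\mathbb EX)$. For $0\le\theta\le1$ we have $\min(X,M/2)\ge\theta X-\theta^2X^2/2M$. Choosing $\theta=\min(1,H/\mathbb EX)$ gives

$$
\mathcal L^M(h)\ge\min\{\mathcal L(h),H\}-C_H/M-e^{-M/2}.
$$

For fixed $M$, both sides are uniformly continuous in $h\in L^2(\mu)$. The inequality therefore holds, up to $o(1)$, for every function with $I\le Hn$.

Fix $0<\eta<1/4$ and choose $M$ large. Apply Lemmas 2 and 3(a) to the loss $V^M\le V$. With probability tending to one, every heavy cell satisfies

$$
Z(A_g)\le\exp\big(-n\min\{S(\bar g),H\}+2\eta n\big).\tag{15}
$$

The other cells and $\Omega^c$ contribute at most $e^{-Hn+o(n)}$. Together with (4) and (14), this proves the free energy formula in Theorem 1.

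**The posterior.** Work on the event where (15) holds and $Z\ge e^{-n(S_*+\eta)}$. Call a cell *dominant* if its posterior mass is at least $e^{-\eta n}$. A dominant cell has $Z(A_g)\ge e^{-n(S_*+2\eta)}\ge e^{-Hn}$, so it is heavy. By (15), $S(\bar g)\le S_*+4\eta$. By (12) and Lemma 3(a), $\|g-g_*\|^2\le C\eta+o(1)$.

The posterior conditioned on a dominant cell has density at most $e^{Hn}$ with respect to $\pi$. Lemma 1 therefore couples it to $W^0\sim\pi$ with

$$
\mathbb E\|f_W-g_*-f^>_{W^0}\|^2\le C\eta+o(1).
$$

The complement of the dominant cells has posterior mass at most $e^{-\eta n/2}$. There we couple independently. The function $\|f_W\|$ is $L$-Lipschitz with bounded prior mean, and the posterior density is at most $e^{Hn}$. Gaussian concentration thus bounds its fourth posterior moment by $Cn^2$. By Cauchy–Schwarz, the complement contributes $o(1)$.

The mixture of these couplings has $W^0\sim\pi$, and gives $\mathcal W_2^2\le C\eta+o(1)$. Since $\eta$ is arbitrary, Theorem 1 follows. ∎

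### A. Breakdown of the flow

Assumption (A3) can be weakened by at most its logarithm.

**Proposition 3.** *Assume (A1) and (A2). Take $y=0$ and the square loss, and suppose $\liminf\int c\,d\mu>0$. There is $\theta>0$ such that the free energy formula of Theorem 1 fails whenever $Nd\le\theta n$.*

*Proof.* Pair each positive neuron $w$ with a negative neuron $w'$. Let $\rho$ make the pairs independent, with $w'=\sqrt{1-\theta}\,w+\sqrt\theta\,\tilde w$ for independent standard Gaussians $w,\tilde w$. Then $\mathrm{KL}(\rho)=\frac{Nd}4\log\frac1\theta$.

The differences $\psi_w-\psi_{w'}$ are centered and independent, and $\mathbb E|w-w'|^2\le2d\theta$. Hence $\mathbb E_\rho\|f_W\|^2\le L^2\theta$. The Gibbs variational principle gives

$$
\mathbb E\Big[-\frac1n\log Z\Big]\le\frac\theta4\log\frac1\theta+\frac{L^2\theta}{2\sigma^2}.
$$

On the other hand, $S_*\ge\frac12\int\log(1+c/\sigma^2)\,d\mu$, which stays bounded away from zero. Since $-\log Z\ge0$, the formula fails for small $\theta$. ∎

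### B. A solvable example: the onset of feature learning

Let $\mu$ be uniform on the unit sphere. Take $\psi_w(x)=\psi(w\cdot x)$, where $\psi$ is fixed and bounded with three bounded continuous derivatives. Let the target $y(x)$ be the zonal harmonic of degree $k\ge2$ about a unit vector $e$, normalized by $\|y\|=1$ and $y(e)>0$. Consider

$$
\log^2d\ll N\ll d^2,\qquad n/(d\sqrt N)\to\alpha\in(0,\infty).
$$

In this regime $N\ll n$. With $\mathcal H_<$ the affine functions, Theorem 1(ii) applies.

The variance $c$ is constant. Expanding $K$ in powers of $x\cdot x'$ shows that it tends to $c_\infty=\mathrm{Var}\,\psi(G)-(\mathbb E\psi'(G))^2$. For $r>0$ and $|t|<1$, define

$$
\beta(r)=\frac{\mathbb E[He_k(G)\,\psi(rG)]}{\sqrt{k!}},\qquad
R(r,t)=\frac{r^2-1-\log r^2-\log(1-t^2)}2,
$$

where $He_k$ is the probabilist's Hermite polynomial. Assume $\beta\not\equiv0$.

**Proposition 4.** *Let $\hat f$ be the posterior mean, and put*

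$$
\alpha_c=(\sigma^2+c_\infty)\inf_{r>0,\ 0<t<1}\frac{R(r,t)}{|\beta(r)|\,t^k}.
$$

*If $\alpha<\alpha_c$, then $\|\hat f\|\to0$ in probability. If $\alpha>\alpha_c$, then $\langle\hat f,y\rangle$ exceeds a positive constant with probability tending to one.*

*Proof.* By Theorem 1 it suffices to study $g_*$. Write $r=|w|/\sqrt d$ and $t=e\cdot w/|w|$. The Funk–Hecke formula gives

$$
\langle y,\psi_w\rangle=\beta_d(r)P_k(t),\qquad \beta_d(r)=\mathbb E\big[y(x)\,\psi(r\sqrt d\,e\cdot x)\big],
$$

where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. Uniformly on $[-1,1]$, $P_k(t)=t^k+O(1/d)$. The density of $\sqrt d\,e\cdot x$, weighted by $y$, converges in $L^1$ to the Gaussian density weighted by $He_k/\sqrt{k!}$. Since $\psi$ is bounded, $\beta_d\to\beta$ uniformly. Note also that $|t|^k\le2R(r,t)$, so $\alpha_c>0$.

Suppose $\alpha<\alpha_c$, and put $u=ny/(\sigma^2+c)$. For some fixed $\theta<1$,

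$$
|\langle u,\psi_w\rangle|/\sqrt N\le\theta d\,R(r,t)+C .
$$

Under the prior, $r$ and $t$ are independent, $dr^2$ is $\chi^2_d$, and $t$ has density proportional to $(1-t^2)^{(d-3)/2}$. Stirling's formula then gives $\mathbb E\,e^{\theta dR}\to(1-\theta)^{-1}$. Thus $\Lambda(u)=O(N)=o(n)$. From $I(g)\ge\langle u,g\rangle-\Lambda(u)$ we get

$$
S(g)\ge S(0)+\frac{\|g\|^2}{2(\sigma^2+c)}-o(1),
$$

and hence $\|g_*\|\to0$.

Suppose instead that $\alpha>\alpha_c$. Choose $r,t$ with $|\beta(r)|t^k/(\sigma^2+c_\infty)>R(r,t)/\alpha$. Select $\lfloor\varepsilon\sqrt N\rfloor$ neurons whose sign is that of $\beta(r)$, and give each the law $\mathcal N\big(rt\sqrt d\,e,\ r^2(1-t^2)\mathbb 1\big)$. Leave the other neurons at the prior.

Each selected neuron has relative entropy $dR(r,t)$, and its scaled norm and overlap with $e$ concentrate at $r$ and $t$. The resulting mean output $g$ therefore satisfies

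$$
S(g)-S(0)\le\varepsilon\Big(\frac{R(r,t)}\alpha-\frac{|\beta(r)|\,t^k}{\sigma^2+c_\infty}\Big)+O(\varepsilon^2)+o(1).
$$

For small fixed $\varepsilon$, the right side is below a negative constant. Since $S(g)-S(0)\ge S_*-S(0)\ge-\langle y,g_*\rangle/(\sigma^2+c)$, the claim follows. ∎

The critical sample size is proportional to the renormalized ridge, so $\alpha_c$ stays positive as $\sigma\downarrow0$. This is the role conjectured for the effective ridge in [9]. The GP equation (3) predicts no learning at any fixed $\alpha$.

## V. Discussion

We have shown that the RG flow of [1] extends to finite networks that learn features, with the ridge $\sigma^2+c(x)$ exact to all orders in the non-Gaussianity of the features. A dataset of size $n$ displaces the weights by a distance of order $\sqrt n$. While $n\log n\ll Nd$, the resulting changes of the output form a set of entropy $o(n)$, even when they are strongly nonlinear in the weights. Once that change is fixed, the rest of the output has its prior law at a new input, and so acts as noise.

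Several cases remain open. Assumption (A2) excludes sample sizes comparable to the number of lesser modes, and we keep $\sigma>0$ fixed. For non-polynomial neurons with $n\gg d\sqrt N$, our result covers bounded losses, but covers the square loss only under the moment condition (i). Finally, we have not treated trainable readouts or further hidden layers, where the data may also change the variance $c(x)$ itself.

## Appendix A: Estimates for a typical network

We prove the following bounds under $\pi$:

$$
\mathbb E\|f_W\|^4\le C,\qquad
n\,\mathbb E\|\Pi_>J_W\|_{\rm op}^2\le C\delta,\qquad
\mathbb E\sup_{k\in\mathcal K}|\langle f^>_W,k\rangle|\le Cb\delta.\tag{16}
$$

The proofs also apply to the centered halves $f^\pm_W$. Together with $\mathbb E|W|^2=Nd$, Markov's inequality then gives the stated probabilities of $T$ and $E_\pm$.

**First bound.** By (A1), $\|\psi_w-\psi_{w'}\|_4\le L|w-w'|/\sqrt d$, so $\mathbb E\|\psi_w-\mathbb E\psi_w\|_4^4\le C$. At each $x$ the output is a normalized sum of independent centered variables. Expanding its fourth power gives $\mathbb E\|f_W\|_4^4\le C$.

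**Second bound.** We use the intrinsic matrix Chernoff inequality [22, Thm. 7.2.1]. It states that if the $Y_j$ are independent, $0\preceq Y_j\preceq\gamma\mathbb 1$, and $\sum_j\mathbb EY_j\preceq M$, then

$$
\mathbb E\Big\|\sum_jY_j\Big\|_{\rm op}\le2\|M\|_{\rm op}+\gamma\log\frac{2\,\mathrm{tr}M}{\|M\|_{\rm op}} .
$$

It extends to trace-class operators by finite-dimensional compression.

Take $Y_j=N^{-1}\Pi_>D\psi_{w_j}(D\psi_{w_j})^*\Pi_>$, whose sum is $\Pi_>J_WJ_W^*\Pi_>$, and $\gamma=L^2/(Nd)$. Let $M$ be $\Pi_>\Theta\Pi_>$ plus $n^{-2}$ times a rank-one projection. Since $\mathrm{tr}\,\Theta\le L^2$,

$$
\mathbb E\|\Pi_>J_W\|_{\rm op}^2\le2\lambda_>+\frac2{n^2}+\frac{C\log n}{Nd}\le\frac{C\delta}n .
$$

**Third bound.** For $A\in\mathcal A$, put $F_A(W)=\langle f_W,\Pi_>A\rangle$. This function is centered, and

$$
\mathbb E|\nabla F_A|^2\le\langle\Pi_>A,\Theta\,\Pi_>A\rangle\le L^2\lambda_>.
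$$

Its Hessian is block diagonal, with norm at most $L^2/(d\sqrt N)$. Taylor's formula along the transport coupling therefore gives, for every $\rho$,

$$
\mathbb E_\rho F_A\le C\sqrt{\lambda_>\mathrm{KL}(\rho)}+\frac{C\,\mathrm{KL}(\rho)}{d\sqrt N}.
$$

Apply this to $\pi$ conditioned on the event that $A$ is the first maximizer of $F_A(W)$, and average over $A$. The average relative entropy is at most $\log|\mathcal A|\le Cd\log(nN)$. By Jensen's inequality and the symmetry of $\mathcal A$,

$$
\mathbb E\sup_{k\in\mathcal K}|\langle f^>_W,k\rangle|=v\,\mathbb E\max_AF_A
\le Cb\left(\sqrt{n\lambda_>\cdot\frac{n\log(nN)}{Nd}}+\frac{n\log(nN)}{Nd}\right)\le Cb\delta .
$$

This completes the proof of (16). ∎
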